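# The Oracle Property of Bayesian Generalized Additive Models for Location, Scale and Shape, and How It Can Fail under Zero Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian distributional regression gives each effect in each predictor its own smoothing variance, so that a smooth effect can be estimated accurately even when other effects are rough. We determine when this succeeds. The setting is a regular response family with bounded additive predictors, continuous random walk priors of order at least two with inverse gamma variances, and true effects that each have a definite order of smoothness greater than one. We show that the smoothing variances concentrate at the minimizers of an explicit finite-dimensional criterion. Apart from ties, these minimizers decide whether every effect is recovered at its own rate and absent effects are removed by a spike and slab prior. This oracle property always holds in generalized additive models and in families with orthogonal parameters, such as the negative binomial. It can fail in a correctly specified zero-inflated Poisson model. If the rate varies over a wide enough range, a single kink in it makes the posterior select a nonexistent effect on the zero inflation with probability tending to one. A change of the inverse gamma hyperparameters restores the oracle property for any chosen predictor in every regular family.

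*Key words: effect selection; marginal likelihood; parameter orthogonality; posterior contraction; smoothing variance; zero-inflated Poisson.*

## 1 Introduction

Generalized additive models for location, scale and shape [GAMLSS, Rigby and Stasinopoulos, 2005] attach an additive predictor to every parameter of a response distribution. In the Bayesian version developed for count data by Klein, Kneib and Lang [2013], the smoothing variance of each effect is learned from the data and the fitted effects are interpreted one at a time. This practice rests on three expectations:

- The accuracy of an effect depends on its own smoothness. A rough effect on the mean should not spoil a smooth effect on the zero inflation.
- Unpenalized coefficients are estimated at the parametric rate.
- Absent effects are recognized as absent. Klein et al. [2013] examine this by simulation and suggest spike and slab priors [Scheipl et al., 2012], which Klein et al. [2021] later developed for distributional regression.

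Existing Bayesian theory does not settle these points. Wahba [1985], Szabó et al. [2013] and Rousseau and Szabó [2017] analyze how the marginal likelihood smooths a single function, and Bach and Klein [2021] give contraction rates for a single penalized spline. Yang and Tokdar [2015] bound the error of a whole additive predictor, which is governed by its roughest component. Separate rates for separate components are known for frequentist estimators in additive mean regression [Horowitz et al., 2006, van de Geer and Muro, 2014]. We know of no such result for a hierarchical posterior, even with one predictor.

Distributional regression adds a difficulty. When a covariate enters several predictors, its effects remain correlated at arbitrarily high frequencies. The posterior may then fit the fine structure of one effect with another.

Under the assumptions of Section 2, we prove the following:

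- The smoothing variances converge to the minimizers of a deterministic criterion. If the minimizers give no variance to the smoother effects, all three expectations are met. If they all give variance to a smoother effect, that effect inherits the slow rate of the rougher one.
- The favorable case always occurs with one predictor and with orthogonal parameters in the sense of Cox and Reid [1987]. For two-parameter families with an unbounded ratio of Fisher informations, orthogonality is also necessary if the result is to hold for all true effects.
- In zero-inflated Poisson regression, effect selection can be inconsistent although the model is correct.
- Enlarging the hyperparameter $b$ in the other predictors restores the oracle property for a chosen predictor.

The closest result is that of van de Geer and Muro [2014], who treat penalized least squares with two components and prescribed tuning parameters. Three known ideas enter our proofs. We compare marginal likelihoods as in Szabó et al. [2013] and Rousseau and Szabó [2017]. We shift nuisance functions along a least favorable direction as in Castillo [2012]. The remedy is a Bayesian form of the undersmoothing used by Horowitz et al. [2006].

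Section 2 specifies the model and Section 3 states the general results. Section 4 applies them to two-parameter families and zero inflation, and Section 5 concludes. All proofs are in the supplement.

## 2 Additive Distributional Regression

### 2.1 Observation Models

The pairs $(x_i,y_i)$, $i=1,\dots,n$, are i.i.d. The covariate vector $x=(x^{(1)},\dots,x^{(q)})\in[0,1]^q$ has a Lipschitz density that is bounded away from zero. Given $x$, the response has density $p(y\mid\eta^0(x))$, where $\eta\in\mathbb R^K$ collects the distribution parameters on the link scale. Fix any $R>\|\eta^0\|_\infty$. We assume:

**(R)** On $[-R,R]^K$ the family is identifiable and its Fisher information $I(\eta)$ is positive definite. The derivatives of $\log p(y\mid\eta)$ of orders one to three are continuous and bounded by a function $\Theta(y)\ge1$ with $\int\Theta^4\sup_\eta p(\cdot\mid\eta)<\infty$.

### 2.2 Semiparametric Predictors

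Fix a penalty order $m\ge2$. Effect $j=1,\dots,d$ belongs to predictor $k_j$ and covariate $l_j$, and the pairs $(k_j,l_j)$ are distinct. The predictors are

$$\eta_k(x)=z_k(x)'\gamma_k+\sum_{j:\,k_j=k}f_j(x^{(l_j)}).$$

The vector $z_k$ contains an intercept and the powers $1,\dots,m-1$ of the covariates of predictor $k$. Each $f_j$ lies in $\mathcal L$, the orthogonal complement in $L^2[0,1]$ of the polynomials of degree below $m$. The true predictor has this form, with components $\gamma^0$ and $f_j^0$.

Write $\|\cdot\|$ for the $L^2$ norm and $H^m$ for the Sobolev space. We measure smoothness by

$$\mathcal E(f,L)=\min_{g\in H^m}\big\{\|g-f\|^2+L^{-2m}\|g^{(m)}\|^2\big\}.$$

**(S)** For each $j$, either $f_j^0\in H^m$, in which case we set $\alpha_j=m$, or $\mathcal E(f_j^0,L)\asymp L^{-2\alpha_j}$ as $L\to\infty$ for some $\alpha_j\in(1,m)$.

This is a self-similarity condition of the kind used for adaptive confidence sets [Giné and Nickl, 2010]. The orders $\alpha_j$ are unknown. We call their distinct values *levels* and put

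$$L_\alpha=n^{1/(2\alpha+1)},\qquad \varepsilon_n(\alpha)=n^{-\alpha/(2\alpha+1)}.$$

The second quantity is the minimax rate for a single function of smoothness $\alpha$.

### 2.3 Prior Specifications

Let $(e_r)$ be the orthonormal basis of $\mathcal L$ in which $\|g^{(m)}\|^2=\sum_r\kappa_r\langle g,e_r\rangle^2$. It is classical that $\kappa_r\sim(\pi r)^{2m}$. Independently over $j$, we take

$$f_j=\tau_j\sum_r\kappa_r^{-1/2}Z_{jr}e_r,\qquad \tau_j^2\sim w_j\delta_0+(1-w_j)\,\mathrm{IG}(a_j,b_j).$$

The $Z_{jr}$ are independent standard normal, and $a_j,b_j>0$ and $w_j\in[0,1)$ are fixed. This is the continuous form of the random walk prior of Lang and Brezger [2004]. The choice $w_j=0$ gives the usual hyperprior, and $w_j>0$ gives a spike and slab prior.

The prior for $\gamma$ is flat. The joint prior is restricted to $\|\eta\|_\infty\le R$, in line with the bound on the predictors in Klein et al. [2013, Section 3.4].

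We say that a statement holds *a posteriori* if its posterior probability tends to one in probability.

### 2.4 Special Cases

- **Count data.** The Poisson, negative binomial (NB), zero-inflated Poisson (ZIP) and zero-inflated negative binomial families with log and logit links satisfy (R) for every $R$. Their tails are uniformly geometric and $\Theta$ is a polynomial. Their parameters are smooth functions of $p(1),p(2),p(3)$, which gives identifiability and nonsingular information.
- **Continuous responses.** The normal and gamma families with the usual links satisfy (R).
- **Kinks and cusps.** The function $(s-s_0)_+^{\alpha-1/2}$ with $s_0\in(0,1)$ and $1<\alpha<m$ has order $\alpha$, by Proposition 3.4. A piecewise smooth function with kinks has order $3/2$.

## 3 Theoretical Results

### 3.1 The Limiting Criterion

Let $p_l$ be the density of $x^{(l)}$. Define the positive definite $d\times d$ matrix $M(s)$ by

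$$M_{jj'}(s)=p_l(s)\,\mathrm E\big[I_{k_jk_{j'}}(\eta^0(x))\mid x^{(l)}=s\big]\quad\text{if }l_j=l_{j'}=l,$$

and $M_{jj'}(s)=0$ otherwise. For a set $S$ of effects, put $M_S=([M^{-1}]_{SS})^{-1}$. This is the local information on $S$ when the other effects are unknown.

Fix a level $\alpha<m$. Let $S=S_\alpha=\{j:\alpha_j\ge\alpha\}$ and $L=L_\alpha$. For $t\in(0,\infty)^S$, put $T=\mathrm{diag}(t_j^{m})$ and $A_t(s)=TM_S(s)T$, and define

$$W(t)=\int_0^1\mathrm{tr}\big[A_t(s)^{1/(2m)}\big]\,ds,$$

$$\beta(t)=\lim_{n\to\infty}L^{2\alpha}\min_{g\in(H^m)^S}\Big\{\int_0^1(g-f^0_S)'M_S(g-f^0_S)+\sum_{j\in S}(Lt_j)^{-2m}\|g_j^{(m)}\|^2\Big\}.\tag{1}$$

The expression in (1) is bounded above and below in $n$, and its logarithm is uniformly Lipschitz in $\log t$. Every sequence of sample sizes therefore has a subsequence along which the limits exist at all levels. Theorem 3.1 refers to such a sequence. The other results need no such qualification.

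The criterion is

$$\Phi_\alpha(t)=c_mW(t)+\beta(t),\qquad c_m=\frac{2m-1}{2m\sin(\pi/(2m))}.\tag{2}$$

Its first term is the cost of flexibility and its second is the cost of not fitting the roughness. We have $W(t)\asymp\max_jt_j$ and $\beta(t)\asymp\sum_{j:\alpha_j=\alpha}t_j^{-2\alpha}$. Hence the limit points of minimizing sequences form a nonempty compact set $\mathcal T_\alpha\subset[0,\infty)^S$, on which $t_j>0$ whenever $\alpha_j=\alpha$.

- Level $\alpha$ is *sealed* if $t_j=0$ for all $t\in\mathcal T_\alpha$ and all $j$ with $\alpha_j>\alpha$.
- Level $\alpha$ *leaks into* an effect $j$ with $\alpha_j>\alpha$ if $t_j>0$ for all $t\in\mathcal T_\alpha$.

If $\mathcal T_\alpha$ is a single point, the level either is sealed or leaks. Since $M$ is block diagonal, the minimization can be carried out separately for each covariate.

### 3.2 The Oracle Property

We say that the posterior has the *oracle property* if:

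- **(O1)** For some constant $C$, a posteriori $\|f_j-f_j^0\|\le C\varepsilon_n(\alpha_j)$ for all $j$.
- **(O2)** For every $C_n\to\infty$, a posteriori $|\gamma-\gamma^0|\le C_n/\sqrt n$.
- **(O3)** If $w_j>0$ whenever $f_j^0=0$, then a posteriori $\{j:\tau_j>0\}=\{j:f_j^0\ne0\}$.

Put $J_j=(n\tau_j^2)^{1/(2m)}$, which is of the order of the effective degrees of freedom of effect $j$.

**Theorem 3.1.** *Assume (R) and (S), and let $n\to\infty$ along a sequence on which the limits (1) exist. Let $\alpha<m$ be a level such that all smaller levels are sealed.*

*(a) For every $\epsilon>0$, a posteriori $(J_j/L_\alpha)_{j\in S_\alpha}$ lies within $\epsilon$ of $\mathcal T_\alpha$.*

*(b) If $\alpha_j=\alpha$, or if level $\alpha$ leaks into $j$, then for some $c,C>0$, a posteriori*
$$\tau_j>0\qquad\text{and}\qquad c\,\varepsilon_n(\alpha)\le\|f_j-f_j^0\|\le C\varepsilon_n(\alpha).$$

*Moreover, if all levels below $m$ are sealed, the posterior has the oracle property.*

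**Corollary 3.2.** *Under (R) and (S), the oracle property holds whenever $M$ is diagonal. This includes:*

- *all generalized additive models, that is, $K=1$;*
- *all families with diagonal Fisher information, such as the NB family in its mean and dispersion, the normal location-scale family, and the gamma family in its mean and shape;*
- *all models in which no covariate enters two predictors.*

The covariates need not be independent.

### 3.3 A Remedy for All Families

**Theorem 3.3.** *Assume (R) and (S). Choose a predictor $k$ and a number $\alpha_0$ with $1<\alpha_0<\min_j\alpha_j$. For every effect of the other predictors, set*
$$w_j=0,\qquad b_j=n^{2(m-\alpha_0)/(2\alpha_0+1)}.$$
*Then (O2) holds, and (O1) and (O3) hold for the effects of predictor $k$.*

Only a lower bound on the smoothness is needed. One fit per predictor yields all effects at their own rates, and the hyperpriors remain inverse gamma.

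### 3.4 A Closed Form

**Proposition 3.4.** *Let $1<\alpha<m$. Suppose that $f^0_S(s)=\sum_h d_h(s-s_h)_+^{\alpha-1/2}+\tilde f(s)$, with finitely many distinct $s_h\in(0,1)$, vectors $d_h\in\mathbb R^S$ and $\mathcal E(\tilde f_j,L)=o(L^{-2\alpha})$. Then the limit (1) exists and*

$$\beta(t)=\frac{\Gamma(\alpha+\frac12)^2}{2m\sin(\pi\alpha/m)}\sum_h d_h'\,T^{-1}A_t(s_h)^{1-\alpha/m}\,T^{-1}d_h.\tag{3}$$

## 4 Application: Two-Parameter Families and Zero Inflation

Consider a covariate with exactly two effects, labeled so that $\alpha=\alpha_1<\alpha_2$.

**Proposition 4.1.** *Assume (R) and (S).*

*(a) If $\max_s(M_{12}/M_{11})^2\le\min_sM_{22}/M_{11}$, then $t_2=0$ on $\mathcal T_\alpha$.*

*(b) Let $f_1^0$ have the form in Proposition 3.4 with a single cusp at $s_0$. Put*
$$\chi=\frac{M_{12}(s_0)}{\sqrt{M_{11}(s_0)M_{22}(s_0)}},\qquad \omega_j=\int_0^1\Big(\frac{M_{jj}(s)}{M_{jj}(s_0)}\Big)^{1/(2m)}ds.$$
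*Then level $\alpha$ leaks into effect 2 if*

$$\Big(1+\frac{\omega_2}{\omega_1}\Big)^{2\alpha}\,\frac{(1+\chi)^{1-\alpha/m}+(1-\chi)^{1-\alpha/m}}{2}<1.\tag{4}$$

The second factor in (4) is below one whenever $\chi\neq0$, and the size of the cusp does not enter. The number $\omega_j$ is the cost, over the whole covariate range, of making effect $j$ flexible at $s_0$. A leak occurs when the wrong predictor supplies this flexibility much more cheaply than the right one.

**Theorem 4.2.** *Let $K=2$ and let (R) hold for every $R$. Suppose that $|\log(I_{22}/I_{11})|$ is unbounded on $\mathbb R^2$. Then the oracle property holds for all models and true predictors allowed in Section 2 if and only if $I_{12}\equiv0$.*

For the ZIP family, let $\lambda$ be the rate, $\nu$ the probability of an excess zero, and $p_0=\nu+(1-\nu)e^{-\lambda}$. With $\eta_1=\log\lambda$ and $\eta_2=\operatorname{logit}\nu$,

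$$I_{11}=(1-\nu)\lambda\Big(1-\frac{\nu\lambda e^{-\lambda}}{p_0}\Big),\qquad I_{22}=\frac{\nu^2(1-\nu)(1-e^{-\lambda})}{p_0},\qquad I_{12}=-\frac{\nu(1-\nu)\lambda e^{-\lambda}}{p_0}.\tag{5}$$

The diagonal entries are the working weights of Klein et al. [2013].

**Theorem 4.3.** *Fix $\nu\in(0,1)$, $c_0\in\mathbb R$ and $m\ge2$. Let $x$ be uniform on $[0,1]$, and let $y$ be ZIP with constant zero inflation $\nu$ and*
$$\log\lambda(x)=c_0+c_1|x-\tfrac12|.$$
*Fit the model of Section 2 with an effect of $x$ in both predictors. There is a threshold $c_1^*$ such that, for every $c_1>c_1^*$ and all fixed hyperparameters, a posteriori*
$$\tau_2>0\qquad\text{and}\qquad\|f_2\|\asymp n^{-3/8},$$
*although $f_2^0=0$. In particular, the Bayes factor in favor of the nonexistent nonlinear effect on the zero inflation tends to infinity in probability.*

By Theorem 3.3, the same data suffice to remove this effect. The failure is therefore due to the joint learning of the smoothing variances.

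## 5 Summary and Conclusions

In the setting of Section 2, separate smoothing variances deliver separate rates and consistent selection when the criterion (2) gives no flexibility to the smoother effects. They fail to do so when all of its minimizers give flexibility to one of them. Orthogonal parameters rule out this failure, and in two-parameter models so does the condition of Proposition 4.1(a). Condition (4) requires the ratio of informations to vary strongly, because of the exponent $1/(2m)$. We have not studied the size of the leak in finite samples.

The theory leaves ties between minimizers undecided. It does not cover a fixed number of knots, spatial effects, or functions without a definite order of smoothness. The coverage of credible bands and the behavior of the deviance information criterion also remain open.

# Supplement

We write the log-likelihood as a quadratic function plus a Lipschitz remainder and analyze the roughest level. Integrating that level out leaves a posterior of the same form for the smoother effects, so the argument can be repeated.

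## A Preliminaries

Constants $c,C>0$ may change from line to line. They depend neither on $n$ nor on the subsequence chosen in (1). "Whp" means with probability tending to one.

For $g=\sum g_re_r$ and $N\ge1$, put

$$\|g\|_1^2=\sum_r r^2g_r^2,\qquad |g|_N^2=\|g\|^2+N^{-2}\|g\|_1^2.$$

By interpolation between $L^2$ and $H^m$, the norm $\|\cdot\|_1$ is equivalent to the $H^1$ norm on $\mathcal L$. Squared norms of vectors are summed over the components, with the Euclidean norm on the block of $\gamma$.

Write $|J|=\max_jJ_j$ and $\mathrm{pen}_J(g)=\sum_jJ_j^{-2m}\|g_j^{(m)}\|^2$, where $J_j=0$ forces $g_j=0$. Then

$$\|g\|_\infty\le C\sqrt N\,|g|_N,\qquad |g|_N^2\le C\big(\|g\|^2+\mathrm{pen}_J(g)\big)\quad\text{if }|J|\le N.\tag{A.1}$$

We rescale the effects as $g=\sqrt nf$, $\theta=\sqrt nf^0$ and $u=g-\theta$, and put $u_0=\sqrt n(\gamma-\gamma^0)$. Before restriction, the prior of $g$ given $J$ is $N(0,C_J)$ with $C_J=\mathrm{diag}(J_j^{2m}/\kappa_r)$. It is supported on $H^1$, because $m\ge2$.

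Let $S$ be a set of effects, let $1<\alpha\le\min_S\alpha_j$, and put $L=L_\alpha$, so that $nL^{-2\alpha}=L$. Let $\theta^*$ be the part of $\theta=\theta_S$ with $r\le L$. We have $\mathcal E(f,L)=\sum_rf_r^2\kappa_r/(\kappa_r+L^{2m})$. Summing over dyadic blocks and using $\alpha>1$ gives

$$|\theta-\theta^*|_L^2+\mathrm{pen}_{L\mathbf 1}(\theta^*)\le CL.\tag{A.2}$$

Let $\eta[u]$ be the predictor with components $u$. Define the score $\xi$ and the information operator $\mathcal I$ by

$$\xi(u)=n^{-1/2}\sum_i\nabla\log p(y_i\mid\eta^0(x_i))'\,\eta[u](x_i),\qquad\langle u,\mathcal Iu\rangle=\operatorname{Var}\xi(u).$$

The components of a predictor are orthogonal under Lebesgue measure, so $\langle u,\mathcal Iu\rangle\asymp\|u\|^2$.

Put $\mathcal I_S=([\mathcal I^{-1}]_{SS})^{-1}$. For $v$ indexed by $S$, put $\xi_S(v)=\xi(u)$, where $u$ is the extension of $v$ to all components, including $u_0$, that minimizes $\langle u,\mathcal Iu\rangle$. Then $\operatorname{Var}\xi_S(v)=\langle v,\mathcal I_Sv\rangle$. Define

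$$Q_S(v)=\xi_S(v)-\tfrac12\langle v,\mathcal I_Sv\rangle,$$

$$E_J(g)=\langle g-\theta,\mathcal I_S(g-\theta)\rangle+\mathrm{pen}_J(g),\qquad B(J)=\min_gE_J(g).$$

Note that $B(J)\asymp n\sum_{j\in S}\mathcal E(f_j^0,J_j)$.

**Lemma A.1.** *The blocks of $\mathcal I$ and $\mathcal I_S$, and the inverses of their principal blocks, are bounded on $L^2$ and on $H^1$. Up to a compact operator, $\mathcal I_S$ is multiplication by $M_S$.*

*Proof.* Call an operator regular if it is the sum of two terms. The first is multiplication by a matrix with $H^1$ entries, called its symbol, followed by projection onto $\mathcal L$. The second is bounded from $L^2$ to $H^1$, and hence compact on $L^2$.

Since $H^1$ is an algebra, regular operators are bounded on both spaces. The projection differs from the identity by a finite rank map into the polynomials. Blocks and products of regular operators are therefore regular, with the corresponding symbols.

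Let $\mathcal R$ be regular and invertible on $L^2$, with invertible symbol. Let $\mathcal R'$ be regular with the inverse symbol. Then $\mathcal R'\mathcal R=1+\mathcal K$ with $\mathcal K:L^2\to H^1$ bounded. Hence $\mathcal R^{-1}=\mathcal R'-\mathcal K\mathcal R^{-1}$ is regular.

It remains to show that $\mathcal I$ is regular with symbol $M$. Multiply $I(\eta^0(x))$ by the design density. The derivative of this product in $x^{(l)}$ is bounded by $C(1+\sum_{l_j=l}|(f_j^0)'(x^{(l)})|)$, which is square integrable. So $M$ has $H^1$ entries. The blocks that link different covariates are integral operators, and the same bound shows that they map $L^2$ to $H^1$. The same holds for the blocks involving $u_0$. ∎

By Lemma A.1 and (A.1), $\xi_S$ is $n^{-1/2}$ times a sum of centered i.i.d. functionals, each bounded by $C\Theta(y_i)\sqrt N|v|_N$. The second moment of its dual norm gives

$$\sup_v|\xi_S(v)|/|v|_L=O_P(\sqrt L).\tag{A.3}$$

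Let $\sigma_r(J)$ be the eigenvalues of $C_J^{1/2}\mathcal I_SC_J^{1/2}$, and put $s_m=\sin(\pi/(2m))$. We use $W$, $\beta$ and $\Phi=c_mW+\beta$ for the present $S$ and $\alpha$. The function $W$ is continuous on $[0,\infty)^S$. It is strictly increasing in each coordinate, since $A_t$ has the same eigenvalues as $M_S^{1/2}T^2M_S^{1/2}$.

**Lemma A.2.** *For fixed $t\in[0,\infty)^S$ and $N\to\infty$,*
$$\frac1N\sum_r\log(1+\sigma_r(Nt))\to\frac{W(t)}{s_m},\qquad\frac1N\sum_r\frac{\sigma_r(Nt)}{1+\sigma_r(Nt)}\to\frac{W(t)}{2ms_m}.$$
*For $t\in(0,\infty)^S$, we have $B(Lt)/L\to\beta(t)$.*

*Proof.* Discard the coordinates with $t_j=0$. The $\sigma_r(t)$ are the eigenvalues, relative to $\|g^{(m)}\|^2$, of the form $\int g'A_tg$ plus a form that is compact on $L^2$.

For a constant matrix $A$ on an interval of length $\ell$, diagonalization shows that the number of eigenvalues above $\sigma$ is asymptotic to $\ell\,\mathrm{tr}(A^{1/(2m)})/(\pi\sigma^{1/(2m)})$ as $\sigma\to0$. Cutting $[0,1]$ into finitely many intervals enlarges the domain by finitely many dimensions. Freezing $A_t$ on short intervals and dropping the compact part changes the form by at most $\epsilon\|g\|^2$ plus a form of finite rank. The min-max principle therefore gives Weyl's law $\sigma_r(t)\sim(W(t)/(\pi r))^{2m}$.

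The two limits now follow from $\sigma_r(Nt)=N^{2m}\sigma_r(t)$ and
$$\int_0^\infty\log(1+z^{-2m})\,dz=\frac\pi{s_m},\qquad\int_0^\infty\frac{dz}{1+z^{2m}}=\frac{\pi}{2ms_m}.$$

For the last claim, $B(Lt)/L$ is the expression in (1) with $\mathcal I_S$ in place of $M_S$ and with $g$ confined to $\mathcal L^S$. In either problem, the scaled residual $w=L^\alpha(g-f_S^0)$ of the minimizer is bounded in $L^2$. For fixed $v$ with $H^m$ components, the normal equation bounds the weighted inner product of $w$ and $v$ by $C\,\mathrm{pen}_{Lt}(v)^{1/2}\to0$. So $w\to0$ weakly. The compact part of $\mathcal I_S$ and the polynomial part of $w$ thus contribute $o(1)$, and each minimizer gives an asymptotically equal value in the other problem. ∎

## B One Level at a Time

Keep $S,\alpha,L$ as in Section A. Fix a constant $C_0$ and sequences $L\ll\Lambda\ll\Lambda^*\le n$, where $\ll$ means that the ratio tends to zero.

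A *working posterior* on $S$ is a law of $(J,u)$ whose density with respect to the unrestricted prior is proportional to $e^{Q_S(u)+\rho(u)}\mathbb 1\{|J|\le\Lambda\}$, where $\rho(0)=0$ and

$$|\rho(u)-\rho(v)|\le C_0\big(\|u-v\|+\|u-v\|_1/\sqrt{\Lambda^*}\big).\tag{B.1}$$

All statements about working posteriors are uniform in $\rho$ and hold on events that do not involve $\rho$. Thus $\rho$ may depend on the data.

### B.1 The Marginal Likelihood

Let $\Psi(J)=-2\log\int e^{Q_S(g-\theta)}\,dN(0,C_J)(g)$, and let $\tilde\Pi_J$ be the corresponding normalized Gaussian law. Let $g_J$ minimize $E_J$. Completing the square gives $\Psi=D+F$, where

$$D(J)=\sum_r\log(1+\sigma_r(J)),$$

$$F(J)=\min_g\{E_J(g)-2\xi_S(g-\theta)\}=B(J)-2\xi_S(g_J-\theta)-q(J),\tag{B.2}$$

$$q(J)=\sup_g\{2\xi_S(g)-\langle g,\mathcal I_Sg\rangle-\mathrm{pen}_J(g)\}.$$

In each coordinate of $J$, the functions $D$ and $q$ increase and $F$ decreases.

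**Lemma B.1.** *Write $N=|J|+L$. Whp, for all $J$ with $|J|\le\Lambda$,*

$$\Psi(J)\ge c\,(|J|+B(J))-CL,\qquad\int e^{c|u|_N^2}\,d\tilde\Pi_J\le e^{C(B(J)+N)}.\tag{B.3}$$

*For fixed $t\in[0,\infty)^S$ with $B(Lt)=O(L)$,*

$$F(Lt)=B(Lt)-LW(t)/(2ms_m)+o_P(L).\tag{B.4}$$

*Proof.* The quantity $q(J)$ is the squared norm of $\xi_S$ in the dual of the norm $(\langle g,\mathcal I_Sg\rangle+\mathrm{pen}_J(g))^{1/2}$. In that space the summands of $\xi_S$ have norm at most $C\Theta(y_i)\sqrt N$, and their covariance has eigenvalues $\sigma_r/(1+\sigma_r)$. Hence
$$\mathrm E\,q(J)=\sum_r\frac{\sigma_r}{1+\sigma_r},\qquad\operatorname{Var}q(J)\le C(N+N^2/n).$$
Also $\mathrm E\,\xi_S(g_J-\theta)^2\le B(J)$. With Lemma A.2, this proves (B.4).

Consider the $O(\log n)$ points $J=N't$, where $N'=2^kL\le n$, $k\ge0$, and $t\in\{0,\epsilon,2\epsilon,\dots,1\}^S$. By Chebyshev's inequality, whp and uniformly over these points,
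$$q(J)=N'\{W(t)/(2ms_m)+o(1)\},\qquad\xi_S(g_J-\theta)^2\le B(J)\log^2n.$$
The second bound gives $F(J)\ge-q(J)-\log^2n$ at these points.

For general $J$ with $N'/2\le|J|\le N'$, round $J/N'$ down in $D$ and up in $F$. If $\epsilon$ is small enough, this gives $\Psi(J)\ge cN'$. Consequently $\Psi(J)\ge c|J|-CL$ and $q(N\mathbf 1)\le CN$ whenever $|J|\le\Lambda$.

By (A.2), we have $\|g-\theta^*\|^2+\mathrm{pen}_{N\mathbf 1}(g-\theta^*)\le C(E_J(g)+L)$ and $\xi_S(\theta-\theta^*)=O_P(\sqrt L)$. Therefore, whp,
$$|g-\theta|_N^2\le C(E_J(g)+L),\qquad|\xi_S(g-\theta)|\le C\sqrt{N(E_J(g)+L)}.$$
So the objective in (B.2) lies between $E_J(g)/2-CN$ and $2E_J(g)+CN$. It follows that $\Psi(J)\ge B(J)/2-CN$. A convex combination of the two lower bounds for $\Psi$ gives the first part of (B.3).

The mean $\hat g$ of $\tilde\Pi_J$ minimizes that objective, so $|\hat g-\theta|_N^2\le C(B(J)+N)$. The covariance of $\tilde\Pi_J$ lies between $(C+C_J^{-1})^{-1}$ and $(c+C_J^{-1})^{-1}$. With respect to $|\cdot|_N$, it has operator norm at most $C$ and trace at most
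$$C\sum_r\frac{1+(r/N)^2}{1+(r/N)^{2m}}\le CN.$$
This gives the second part. ∎

Since $N\to\infty$ and $N=o(\Lambda^*)$, condition (B.1) implies
$$|\rho(u)|\le C(1+N/\sqrt{\Lambda^*})\,|u|_N\le o(1)\,(N+|u|_N^2).$$
By (B.3) and Jensen's inequality, $\int e^{\pm2\rho}\,d\tilde\Pi_J\le e^{o(B(J)+N)}$. Let $\Psi^\rho$ be defined like $\Psi$, with $\rho$ included, and let $\Pi^\rho$ be the working posterior. Using (B.3) and the Cauchy–Schwarz inequality, we obtain

$$\Psi^\rho(J)=(1+o(1))\Psi(J)+o(L),\qquad\Pi^\rho(\cdot\mid J)\le e^{o(B(J)+N)}\,\tilde\Pi_J(\cdot)^{1/2}.\tag{B.5}$$

### B.2 The Smoothing Variances

Call the effects with modified hyperparameters in Theorem 3.3 *inflated*, and assign them the level $\alpha_0$. From now on, $\alpha$ is the smallest level in $S$.

**Lemma B.2.** *Under a working posterior, the following hold a posteriori.*

*(a) $|J|+B(J)+|u|_L^2\le CL$.*

*(b) For each $\delta>0$ there is $c>0$ such that $J_j\ge\delta L$ implies $\|u_j\|^2\ge cL$.*

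*(c) If $\alpha<m$ and no effect in $S$ is inflated, then $J/L$ lies in any given neighborhood of the set of limit points of minimizing sequences of $\Phi$.*

*(d) If $\alpha=\alpha_0$, then $J_j\asymp L$ for the inflated effects and $J_j=o(L)$ for the others.*

*(e) If $\alpha=m$, then for each $j$ either $J_j\asymp L$, or $J_j=0$ and $f_j^0=0$. If $w_j>0$ for all zero effects in $S$, they all have $J_j=0$.*

*Proof.* Put $\bar b_j=\lim b_jnL^{-2m-1}$. This is $1$ for inflated effects, $b_j$ if $\alpha=m$, and $0$ otherwise. For $\mathcal A\subset S$, let $\Delta_{\mathcal A}(t)=2\sum_{j\in\mathcal A}\bar b_jt_j^{-2m}$. Under the slab, $b_jnJ_j^{-2m}$ has a $\mathrm{Gamma}(a_j,1)$ distribution.

We combine this with Lemma A.2, (B.4), (B.5) and the monotonicity of $D$ and $F$. This gives two bounds on the unnormalized mass, in which $o_\epsilon(1)\to0$ as $\epsilon\to0$.

1. For fixed $t\in(0,\infty)^S$, the box $t\le J/L\le(1+\epsilon)t$ has mass at least
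$$\exp\{-\tfrac L2(\Phi(t)+\Delta_S(t)+o_\epsilon(1))\}.$$
2. Round each coordinate of $J/L$ up to a positive multiple of $\epsilon$, and call the result $t^+$. For $t^+$ in a bounded set, the $J$ with this rounding and with $J_j>0$ on $\mathcal A$ have mass at most
$$\exp\{-\tfrac L2(\Phi(t^+)+\Delta_{\mathcal A}(t^+)-o_\epsilon(1))\}.$$

By bound 1, the total mass is at least $e^{-CL}$. Then (B.3) and (B.5) give (a).

If $J_j\ge\delta L$, the first $\lfloor L\rfloor$ coefficients of $u_j$ have covariance at least a positive constant times the identity under $\tilde\Pi_J$. Hence $\tilde\Pi_J(\|u_j\|^2\le cL)\le e^{-L}$ for small $c$, and (B.5) gives (b).

Comparing bounds 1 and 2 gives (c).

In case (d) we have $\beta=0$. The same comparison, with $\mathcal A$ the set of inflated effects, shows that $J/L$ approaches the minimizers of $c_mW+\Delta_{\mathcal A}$. These are positive on $\mathcal A$. They vanish elsewhere, because $W$ is strictly increasing.

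In case (e), the bound $B(J)\le CL$ forces $J_j\ge cL$ when $f_j^0\neq0$. For small $c$, the gamma tail excludes $0<J_j<cL$ for every $j$. Moreover,
$$\beta(t)=\sum_j\|(f_j^0)^{(m)}\|^2t_j^{-2m}.$$
Here the upper bound comes from $g=f_S^0$ and the lower bound from weak lower semicontinuity in $H^m$.

Let $\mathcal A$ be the set of nonzero effects. Let $\phi$ be the minimum of $c_mW+\beta+\Delta_{\mathcal A}$ over those $t$ that are positive exactly on $\mathcal A$. When the zero effects have spikes, bound 1 also applies to such $t$, with $\Delta_{\mathcal A}$ in place of $\Delta_S$. So the total mass is at least $e^{-L(\phi+o(1))/2}$. For $j\notin\mathcal A$, apply bound 2 to $\mathcal A\cup\{j\}$. The event that $|J|\le CL$ and that $J$ is positive on $\mathcal A\cup\{j\}$ has mass at most $e^{-L(\phi+c)/2}$. This proves (e). ∎

### B.3 Integrating Out a Level

Split $S$ into $G$ and $S'$, and write $u=(u_G,v)$. Let $\mathcal I_{GG}$ and $\mathcal I_{GS'}$ be the blocks of $\mathcal I_S$. Put $P=-\mathcal I_{GG}^{-1}\mathcal I_{GS'}$. By Lemma A.1, both $P$ and $P^*$ are bounded on $L^2$ and on $H^1$.

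**Lemma B.3.** *Condition a working posterior on a value of $J_G$ with $cL\le J_j\le CL$ for all $j\in G$, and on the event $\|v\|_1\le CL^{3/2}$. The following hold uniformly in $J_G$.*

*(a) The density of $(J_{S'},v)$ with respect to the prior is proportional to $e^{Q_{S'}(v)+\rho'(v)}$ on its support, where*
$$|\rho'(v)-\rho'(\tilde v)|\le C\|v-\tilde v\|+O_P(L^{-1/2})\|v-\tilde v\|_1.$$

*(b) For fixed $\varphi$ with $\|\varphi\|_1<\infty$, the conditional expectation of $\exp|\langle\varphi,u_G-Pv\rangle|$ given $v$ is $O_P(1)$, uniformly in $v$.*

*Proof.* Put $\xi^G(w)=\xi_S(w,0)$ and $\vartheta=\theta_G+Pv$. Since $(Pv,v)$ is $\mathcal I_S$-orthogonal to the block $G$,
$$Q_S(u)=Q_{S'}(v)+\xi^G(g_G-\vartheta)-\tfrac12\langle g_G-\vartheta,\mathcal I_{GG}(g_G-\vartheta)\rangle.$$

Let $U\psi$ minimize $\langle g-\psi,\mathcal I_{GG}(g-\psi)\rangle+\mathrm{pen}_{J_G}(g)$, and let $\mathcal B(\psi)$ be the minimum. The map $U$ is linear and bounded on $L^2$. The function $\mathcal B$ is a nonnegative quadratic form, with bilinear form $\langle\psi-U\psi,\mathcal I_{GG}\tilde\psi\rangle$.

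Let $\psi^*$ be the part of $\psi$ with $r\le L$. Use $\psi^*$ as a competitor, and then apply (A.1) to $U\psi-\psi^*$. This gives

$$\mathcal B(\psi)^{1/2}+|U\psi-\psi|_L\le CL^{-1}\|\psi\|_1.\tag{B.6}$$

In particular, $U$ is bounded on $H^1$.

When $\rho=0$, the conditional law of $g_G$ is that of $U\vartheta+\zeta$. Here $\zeta$ is Gaussian with covariance $\Sigma=U\mathcal I_{GG}^{-1}$ and $\mathrm E\langle\varphi,\zeta\rangle=\xi^G(\Sigma\varphi)$. Its law does not depend on $v$. By (B.2), up to an additive constant,

$$\rho'(v)=-\tfrac12\mathcal B(\vartheta)+\xi^G((U-1)Pv)+\log\mathrm E_\zeta\,e^{\rho(U\vartheta+\zeta-\theta_G,\;v)}.$$

We bound the three terms in turn.

- By (A.2) and (B.6), $\mathcal B(\vartheta)\le CL$ on the conditioning event. By Cauchy–Schwarz and (B.6), the first term has Lipschitz constant $CL^{-1/2}$ for $\|\cdot\|_1$.
- By (A.3) and (B.6), the second term has Lipschitz constant $O_P(L^{-1/2})$ for $\|\cdot\|_1$.
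- The third term satisfies (B.1) with a larger constant, because $UP$ is bounded in both norms. Recall that $\Lambda^*\ge L$.

This proves (a).

For (b), write $u_G-Pv=(U-1)\vartheta+\zeta$ and $\psi=\mathcal I_{GG}^{-1}\varphi\in H^1$. Then
$$|\langle\varphi,(U-1)\vartheta\rangle|\le\sqrt{\mathcal B(\vartheta)\mathcal B(\psi)}\le CL^{-1/2},$$
$$\mathrm E\langle\varphi,\zeta\rangle=\xi^G(\psi)+\xi^G((U-1)\psi)=O_P(1),\qquad\operatorname{Var}\langle\varphi,\zeta\rangle\le C.$$
Weighting the law of $\zeta$ by $e^{\pm\langle\varphi,\zeta\rangle}$ shifts it by $\pm U\psi$. This shift is bounded in $H^1$, so it changes $\rho$ by at most $C$. The exponential moments therefore remain $O_P(1)$ after weighting by $e^\rho$. ∎

## C Reduction to a Working Posterior

Let $\alpha$ be the smallest level of the whole model, and put $L=L_\alpha$.

**Lemma C.1.** *A posteriori, $|J|\le CL$ and $|u|_L^2\le CL$.*

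*Proof.* By (R), on the set $\|\eta\|_\infty\le R$ the Hellinger distance between the laws of one observation is comparable to $\|u-\tilde u\|/\sqrt n$. The first two moments of the log-likelihood ratio of one observation are at most $C\|u\|^2/n$ in absolute value. The coefficients $\gamma$ are bounded on this set, so the flat prior has bounded mass.

We use two results of Ghosal et al. [2000].

- *Lemma 8.1.* Suppose that both moments are at most $\epsilon^2$ on a set. With probability at least $1-1/(n\epsilon^2)$, the integrated likelihood ratio is at least $e^{-2n\epsilon^2}$ times the prior mass of that set.
- *Theorem 7.1.* Suppose that for all $\epsilon'\ge\epsilon$, the Hellinger shell with radii $\epsilon'$ and $2\epsilon'$ around the truth has $\epsilon'/2$-packing number at most $D_0$. Then some test has level at most $D_0e^{-cn\epsilon^2}/(1-e^{-cn\epsilon^2})$ and type II error at most $e^{-cn\epsilon^2}$ beyond distance $\epsilon$.

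*Denominator.* For $J\in[L,2L]^d$, the product formula for Gaussian integrals gives $\mathrm E\,e^{-|g|_L^2}\ge e^{-CL}$. So a centered ball of squared radius $CL$ has prior mass at least $e^{-CL}$. By the Cameron–Martin formula, a shift by $\theta^*$ costs at most a factor $e^{-\mathrm{pen}_J(\theta^*)/2}$. Including $u_0$ and the hyperprior, and using (A.2), the set $\{|u|_L^2\le CL\}$ has mass at least $e^{-CL}$.

On this set $\|\eta-\eta^0\|_\infty\le CL/\sqrt n\to0$, so the restriction is satisfied. Whp, the denominator of the posterior is thus at least $e^{-C_1L}$.

*Numerator.* For $N=2^kC_2L$ with $k\ge0$ and $C_2\ge1$, let
$$\mathcal V_N=\Big\{u:\sum_j\sum_{r>N}(r/N)^2u_{jr}^2\le CN\Big\}.$$
If $|J|\le N$, the complement has prior probability at most $e^{-N}$ for large $C$. Indeed, the random part is a weighted chi-square variable with bounded weights of sum $O(N)$, and $\theta$ contributes $O(L)$.

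The set $\mathcal V_N$ lies within distance $C\sqrt N$ of a space of dimension $O(N)$. Its shells of radius at least $C\sqrt N$ in $\|\cdot\|$ therefore have packing numbers at most $e^{CN}$. So there is a test with both errors at most $e^{-N}$ against the admissible $u\in\mathcal V_N$ with $\|u\|^2>C_3N$.

If $N/2<|J|\le N$, the prior probability of $\|u\|^2\le C_3N$ is at most
$$e^{sC_3N}\,\mathrm E\,e^{-s\|g\|^2}\le\exp\big(sC_3N-cs^{1/(2m)}N\big)\le e^{-c'N}$$
for a small fixed $s$.

None of these constants depends on $C_2$. Choose $C_2$ large and sum over $k$. Since likelihood ratios have expectation at most one, all sets are negligible against $e^{-C_1L}$ except
$$\{|J|\le N,\ u\in\mathcal V_N,\ \|u\|^2\le C_3N\}\qquad\text{with }N=C_2L.$$
On this set $|u|_L^2\le CL$. ∎

**Lemma C.2.** *Up to $o_P(1)$ in total variation, the posterior equals a law with two properties. Its marginal on $S=\{1,\dots,d\}$ is a working posterior. Under it, each coordinate of $u_0$ equals $\langle\varphi,u_S\rangle+O_P(1)$ for a fixed $\varphi\in H^1$.*

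*Proof.* Write the log-likelihood ratio as $\xi(u)-\frac12\langle u,\mathcal Iu\rangle+\rho_0(u)$.

By (A.1), point evaluations have norm at most $C\sqrt L$ for $|\cdot|_L$. Let $h(x,y)$ be square integrable. The second moment of the Hilbert–Schmidt norm shows that
$$n^{-1}\sum_ih(x_i,y_i)\,\eta_k[u](x_i)\,\eta_{k'}[v](x_i)$$
differs from its expectation by $O_P(L/\sqrt n)\,|u|_L|v|_L$, uniformly in $u$ and $v$.

Apply this with $h$ equal to the second derivatives of the log-likelihood, and with $h=\Theta$. On the convex set $|u|_L^2\le L\log n$, Taylor's formula and Cauchy–Schwarz give
$$|D\rho_0(u)v|\le O_P(n^{-1/2})\big(L|u|_L+\sqrt L\,|u|_L^2\big)|v|_L=O_P\big(\sqrt{L^3/n}\,\log n\big)\,|v|_L.$$
This is $o_P(1)|v|_L$, because $\alpha>1$. Extend $\rho_0$ from this set to a function that is 1-Lipschitz for $|\cdot|_L$ everywhere. Consider the law obtained from the extension and the unrestricted prior on $\{|J|\le L\log n\}$.

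Write $u_0=P_0u_S+w$, where $P_0u_S$ minimizes $\langle u,\mathcal Iu\rangle$ over $u_0$. By Lemma A.1, the rows of $P_0$ are represented by $H^1$ functions. The prior of $u_0$ is flat, so without $\rho_0$ the vector $w$ is Gaussian and independent of $u_S$, with mean $O_P(1)$ and fixed covariance. A Lipschitz term in the exponent keeps $w=O_P(1)$.

Integrating out $w$ gives a working posterior with $\Lambda=L\log n$ and $\Lambda^*=L^2$. The constructed law and the true posterior are proportional on $\{|J|\le L\log n,\ |u|_L^2\le L\log n\}$. Both give this set probability $1-o_P(1)$, by Lemmas B.2(a) and C.1. ∎

## D Proofs of the General Results

*Proof of Theorem 3.1.* Start from the working posterior of Lemma C.2 and go through the levels in increasing order.

At level $\alpha<m$, Lemma B.2(c) gives (a). Since $\|f_j-f_j^0\|=\|u_j\|/\sqrt n$ and $\sqrt{L_\alpha/n}=\varepsilon_n(\alpha)$, Lemma B.2(a) and (b) then give (b).

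Suppose that the level is sealed. Put $G=\{j:\alpha_j=\alpha\}$ and $S'=S_\alpha\setminus G$. If $\delta_n\to0$ slowly enough, then a posteriori
$$J_j\asymp L\ \ (j\in G),\qquad|J_{S'}|\le\delta_nL,\qquad\|v\|_1\le CL^{3/2}.$$
Condition on this event and on $J_G$. Extend the function $\rho'$ of Lemma B.3 to all $v$ without increasing its Lipschitz bound, and normalize it by $\rho'(0)=0$.

Whp, the extension defines a working posterior on $S'$ with $\Lambda=\delta_nL$ and $\Lambda^*=\sqrt{\delta_n}\,L$. The scale of the next level is smaller than $L$ by a power of $n$, so it is $o(\Lambda)$. By Lemma B.2(a), this working posterior gives probability $1-o_P(1)$ to $\|v\|_1\le CL^{3/2}$. It therefore differs from the conditional law by $o_P(1)$ in total variation, uniformly in $J_G$. The induction can continue with $S'$.

If all levels below $m$ are sealed, the induction reaches every effect. Lemma B.2(a) gives (O1). Part (b) of the theorem and Lemma B.2(e) give (O3).

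For (O2), by Lemma C.2 it suffices to show that $\langle\varphi,u\rangle=O_P(1)$ for each fixed $\varphi\in H^1$. At each step, Lemma B.3(b) gives
$$\langle\varphi,u\rangle=\langle P^*\varphi_G+\varphi_{S'},v\rangle+O_P(1),$$
and the new representer is again a fixed element of $H^1$. At the last level, take $G=\{j:J_j>0\}$, for which there are finitely many possibilities. Then $S'$ is empty, or $v=0$ by Lemma B.2(e). ∎

*Proof of Corollary 3.2.* If $M$ is diagonal, so is $M_S$. Then $\Phi_\alpha$ is the sum of a function of $(t_j)_{\alpha_j=\alpha}$ and of positive multiples of the remaining $t_j$. Every level is therefore sealed along every subsequence on which (1) converges. Theorem 3.1 and the subsequence principle give the result. ∎

*Proof of Theorem 3.3.* Run the induction of Theorem 3.1 with $\alpha_0$ as the first level. By Lemma B.2(d), the inflated effects can be integrated out. The remaining effects belong to one predictor and hence to distinct covariates. All subsequent matrices $M_S$ are therefore diagonal, and the remaining levels are sealed as in Corollary 3.2. ∎

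## E Proofs of the Explicit Criteria

The square root of the minimum in (1) is a seminorm in $f_S^0$. Terms with $\mathcal E=o(L^{-2\alpha})$ may therefore be dropped when computing $\beta$.

*Proof of Proposition 3.4.* Drop $\tilde f$ and put $\psi_h(z)=d_hz_+^{\alpha-1/2}$. Define
$$\beta_h=\min_{w\in L^2(\mathbb R)^S}\int_{\mathbb R}\Big\{w'M_S(s_h)w+\big|T^{-1}(\psi_h-w)^{(m)}\big|^2\Big\}.$$
The Fourier transform of $\psi_h^{(m)}$ is $\Gamma(\alpha+\frac12)(i\omega)^{m-\alpha-1/2}d_h$, which is locally square integrable. Minimizing at each frequency gives
$$\beta_h=\frac{\Gamma(\alpha+\frac12)^2}{\pi}\int_0^\infty\omega^{-2\alpha-1}\,d_h'T^{-1}\big(A_t(s_h)^{-1}+\omega^{-2m}\big)^{-1}T^{-1}d_h\,d\omega.$$
For $a>0$,
$$\int_0^\infty\frac{\omega^{-2\alpha-1}}{a^{-1}+\omega^{-2m}}\,d\omega=\frac{\pi a^{1-\alpha/m}}{2m\sin(\pi\alpha/m)}.$$
So $\sum_h\beta_h$ is the right side of (3).

For the upper bound, let $w_h$ be the minimizers and insert
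$$g(s)=f_S^0(s)-\sum_hL^{1/2-\alpha}w_h(L(s-s_h))$$
into (1). After scaling, both $g-f_S^0$ and $g^{(m)}$ are sums of functions $L^{1/2}\phi_h(L(s-s_h))$ with fixed $\phi_h\in L^2(\mathbb R)^S$. These concentrate at distinct points and $M_S$ is continuous. The value therefore tends to $\sum_h\beta_h$.

For the lower bound, let $g$ be the minimizer in (1), and put $w_L(z)=L^{\alpha-1/2}(f_S^0-g)(s_h+z/L)$. On each bounded interval, $w_L$ and $(\psi_h-w_L)^{(m)}$ are bounded in $L^2$. The other cusps contribute $o(1)$ to the latter, since they are smooth near $s_h$. Pass to weak limits and let the interval grow. By lower semicontinuity, any fixed neighborhood of $s_h$ contributes at least $\beta_h-o(1)$. These neighborhoods can be chosen disjoint. ∎

*Proof of Proposition 4.1.* It suffices to consider the block of the given covariate.

(a) Set $f_2^0=0$, $k(s)=M_{12}(s)/M_{11}(s)$ and $k_*=\max|k|$. Let $\beta_1$ be the limit (1) for effect 1 alone with weight $M_{11}$, along a further subsequence if necessary. For $t\in(0,\infty)^2$, put $\bar t=(t_1^{2m}+k_*^2t_2^{2m})^{1/(2m)}$. Pointwise,
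$$(g-f^0)'M(g-f^0)\ge M_{11}(g_1+kg_2-f_1^0)^2.$$

Approximate $k$ uniformly by a smooth function $\tilde k$ with $|\tilde k|\le k_*$. The minimizer has $\|g_2\|=O(L^{-\alpha})$ and $\|g_2^{(m)}\|=O(L^{m-\alpha})$. By interpolation, $(\tilde kg_2)^{(m)}=\tilde kg_2^{(m)}+O(L^{m-1-\alpha})$ in $L^2$. By Cauchy–Schwarz,
$$\bar t^{\,-2m}\big(g_1^{(m)}+\tilde kg_2^{(m)}\big)^2\le t_1^{-2m}\big(g_1^{(m)}\big)^2+t_2^{-2m}\big(g_2^{(m)}\big)^2.$$
The competitor $g_1+\tilde kg_2$ thus shows that $\beta(t)\ge\beta_1(\bar t)$. The choice $g_2=0$ shows that $\inf\Phi\le c_mW(\bar t,0)+\beta_1(\bar t)$.

By assumption, $\operatorname{tr}A_t\ge M_{11}\bar t^{\,2m}$. Hence
$$\Phi(t)-\inf\Phi\ge c_m\int_0^1\Big\{\operatorname{tr}\big(A_t^{1/(2m)}\big)-(\operatorname{tr}A_t)^{1/(2m)}\Big\}\,ds.$$
The right side is continuous, and it is positive when $t_1t_2>0$. Since $t_1>0$ on $\mathcal T_\alpha$, we have $t_2=0$ there.

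(b) By (3), $\beta(t)$ is a constant multiple of $t_1^{-2m}[A_t(s_0)^{1-\alpha/m}]_{11}$, which extends continuously to $t_2=0$. The functions $W$ and $\beta$ are homogeneous of degrees $1$ and $-2\alpha$. The minimum of $\Phi$ along a ray is therefore an increasing function of $W^{2\alpha}\beta$.

Take $t_j=M_{jj}(s_0)^{-1/(2m)}$. Then $W(t_1,0)=\omega_1$. Concavity gives $\operatorname{tr}A^{1/(2m)}\le\sum_jA_{jj}^{1/(2m)}$, so $W(t)\le\omega_1+\omega_2$. The matrix $A_t(s_0)$ has unit diagonal and off-diagonal entry $\chi$, so $\beta(t)/\beta(t_1,0)$ is the second factor in (4).

Under (4), the ray through $t$ thus attains a smaller value than the axis $t_2=0$. No point of $\mathcal T_\alpha$ lies on that axis. ∎

*Proof of Theorem 4.2.* Sufficiency is Corollary 3.2.

For necessity, suppose that $I_{12}(\eta^*)\ne0$, and label the parameters so that $\inf I_{22}/I_{11}=0$. Take one uniform covariate with an effect in both predictors. Let $\eta^0$ be a smooth path on the segment between $\eta^*$ and a point $\eta^{**}$. Let it equal $\eta^*$ at $1/2$ and $\eta^{**}$ outside a short interval. Add a small kink $c(x-\frac12)_+$ to the first predictor.

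As the interval and $c$ shrink, $(\omega_2/\omega_1)^{2m}$ tends to the ratio of the values of $I_{22}/I_{11}$ at $\eta^{**}$ and at $\eta^*$. This ratio can be made arbitrarily small, while $\chi\neq0$ stays fixed. So (4) holds for a suitable choice. By Theorem 3.1(b), (O1) then fails for the smooth second effect. ∎

*Proof of Theorem 4.3.* Here $\alpha_1=3/2$, $\alpha_2=m$ and $M(s)=I(\eta^0(s))$. The matrix $M(1/2)$ does not depend on $c_1$, and $\chi\ne0$ by (5). Since $p_0\ge\nu$ and $\lambda e^{-\lambda}\le e^{-1}$,
$$I_{22}\le\nu(1-\nu),\qquad I_{11}\ge(1-e^{-1})(1-\nu)\lambda.$$
As $c_1\to\infty$, the number $\omega_2$ therefore stays bounded while $\omega_1\to\infty$. So (4) holds for all large $c_1$.

Theorem 3.1(b) gives the two posterior statements, with $\varepsilon_n(3/2)=n^{-3/8}$. With $w_2=1/2$, the posterior odds of $\tau_2>0$ are a fixed multiple of the Bayes factor, which therefore diverges in probability. ∎
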